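# Identification of Linear Structural Equation Models beyond Recursive Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which coefficients of a linear structural equation model can be recovered from its covariance matrix. Chen (2015) combined a general half-trek criterion with recursive c-component decomposition in an exponential-time search. We first give a new criterion that is decided by bipartite matching in quadratic time, with or without feedback. We then prove that it is strictly stronger than Chen's method and later instrumental methods, even when these are combined with unrestricted recursive decomposition. Finally, we show that the constraints it leaves unresolved decompose the model more finely than c-components do. The criterion is complete on components that are trees. In acyclic models, rational identifiability in a component with $k$ independent cycles can be decided in randomized time $2^{O(k)}\mathrm{poly}(n)$.

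## 1 Introduction

A linear structural equation model (SEM) records which variables may affect one another directly and which may share unobserved causes. Before estimating a coefficient, a researcher needs to know whether these assumptions determine it from the covariance matrix. Complete tests are expensive: the algorithm of Dörfler et al. (2024) takes exponential time. Hollering et al. (2026) find identifying formulas in quasi-polynomial time, but only up to a prescribed degree.

Graphical criteria are the practical alternative. Chen (2015) generalized the half-trek criterion of Foygel et al. (2012) to arbitrary sets of edges with a common head (the g-HTC). He combined it with a recursive form of the decomposition of Tian (2005) and proved that the result covers every non-parametrically identifiable direct effect. His algorithm enumerates both edge subsets and descendant sets. Drton and Weihs (2016) gave a related ancestor decomposition. The g-HTC was later subsumed by instrumental cutsets (Kumor et al., 2019) and auxiliary cutsets (ACID; Kumor et al., 2020), which build on auxiliary variables (Chen et al., 2016). To our knowledge, ACID is the strongest published polynomial-time criterion for general acyclic graphs. The determinantal criterion of Weihs et al. (2018) is NP-complete to apply (Kumor et al., 2019). Efficient complete procedures are known for the class of Tian (2009) and for tree-shaped models (Gupta and Bläser, 2024; van der Zander, 2026).

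The idea of this paper is that an error term can serve as an instrument before it has been identified. It suffices to know a subspace that contains it and consists of valid instruments. For a graph with $n$ nodes and $m$ edges, this gives the following results.

- A deterministic $O((n+m)^2)$ algorithm identifies everything that the g-HTC or ACID can identify in combination with recursive decomposition (Theorems 1, 2 and 4). On a nine-node graph it finds all six identifiable coefficients, while those methods and the determinantal criterion find none (Theorem 5).
- The algorithm also returns a *deadlock graph* of unresolved constraints. On every component of this graph that is a tree, our criterion is necessary as well as sufficient (Theorem 3).
- In acyclic models the identification problem splits over these components (Theorem 6). Rational identifiability is fixed-parameter tractable in the number of independent cycles of a component (Theorem 7).

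We close by sharpening Chen's non-parametric theorem to an exact criterion for identification at all parameter values (Theorem 8). We do not claim that the quadratic-time algorithm alone is complete on components with cycles, or that it subsumes the determinantal criterion there.

## 2 Preliminaries

Let $G=(V,D,B)$ be a graph without loops, with directed edges $D$ and bidirected edges $B$. Put $n=|V|$ and $m=|D|+|B|$. Directed cycles are permitted unless we say otherwise. We write $Pa(v)$, $Ch(v)$ and $An(v)$ for parents, children and ancestors, with $v\in An(v)$. The set $N(v)$ consists of $v$ and its siblings, the nodes joined to it by a bidirected edge. A pair $\{u,v\}$ is *missing* if $u\notin N(v)$.

The model is $X=\Lambda^\top X+\epsilon$. Here $\Lambda=(\lambda_{pv})$ is supported on $D$, and $L=I-\Lambda$ is invertible. The error covariance $\Omega=(\omega_{uv})$ is positive definite and vanishes on missing pairs. Thus $\Sigma=L^{-\top}\Omega L^{-1}$. The total effect of $a$ on $b$ is $\tau_{ab}=(L^{-1})_{ab}$. The *fiber* of $\theta=(\Lambda,\Omega)$ is the set of parameter values with the same $\Sigma$.

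Treating the free parameters as indeterminates, let $F=\mathbb Q(\theta)$ and $K=\mathbb Q(\Sigma)\subseteq F$.

**Definition 1.** A quantity $f\in F$ is *globally identifiable* if it is constant on every fiber. It is *generically identifiable* if it is constant on the fiber of every $\theta$ outside a proper algebraic set. It is *rationally identifiable* if $f\in K$, and *infinite-valued* if it is transcendental over $K$.

Rational identifiability implies generic identifiability.

We work in the $F$-vector space with basis $(X_i)$ and bilinear form $\langle X_i,X_j\rangle=\Sigma_{ij}$. The errors $\epsilon_v=X_v-\sum_p\lambda_{pv}X_p$ form a second basis. For $z=\sum_i x_i\epsilon_i$, let $z[i]$ denote the coefficient of $X_i$ in $z$. Then
$$z[i]=(Lx)_i,\qquad \langle\epsilon_y,z\rangle=(\Omega x)_y. \tag{1}$$
The *support* of $z$ is $\operatorname{supp}z=\{i:x_i\ne0\}$. The support of a subspace is the union of the supports of its elements. Let $P_v=\operatorname{span}\{X_p:p\in Pa(v)\}$. The phrase "defined over $K$" always refers to $X$-coordinates, and derivations of $F$ act on vectors through their $X$-coordinates.

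By the Jacobian criterion, $f_1,\dots,f_r$ are algebraically independent over $K$ if and only if the functionals $\partial\mapsto\partial f_i$ are linearly independent on the derivations that vanish on $K$. Such a derivation is a vector field whose flow preserves $\Sigma$. An infinite-valued quantity therefore takes infinitely many values on a generic fiber. The next lemma restates the Jacobian computation of Foygel et al. (2012).

**Lemma 1.** *Let $t_v\in P_v$ for all $v$. There is a derivation that vanishes on $K$ and has $\partial\epsilon_v=t_v$ for all $v$ if and only if*
$$\langle t_u,\epsilon_v\rangle+\langle\epsilon_u,t_v\rangle=0\quad\text{for all missing pairs }\{u,v\}. \tag{2}$$

*Proof.* Differentiating $\Omega=L^\top\Sigma L$ gives
$$\partial\omega_{uv}=\langle t_u,\epsilon_v\rangle+\langle\epsilon_u,t_v\rangle+(L^\top(\partial\Sigma)L)_{uv}.$$
Hence $\partial\Sigma=0$ implies (2). Conversely, define $\partial\Lambda$ from the $t_v$, and put $\partial\omega_{uv}=\langle t_u,\epsilon_v\rangle+\langle\epsilon_u,t_v\rangle$ for the free entries of $\Omega$. Then (2) gives $\partial\Sigma=0$. ∎

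## 3 Extending the General Half-Trek Criterion

The g-HTC keeps track of which coefficients have been identified. We instead keep track of which errors may still contaminate our best reconstruction of each $\epsilon_v$. This information can improve even when no coefficient becomes known.

### 3.1 Preliminary Definitions

Say that row $L_i$ of $L$ is *adjacent* to the columns $\{i\}\cup Ch(i)$, and that row $\Omega_y$ of $\Omega$ is adjacent to the columns $N(y)$. Generic rank equals matching number for matrices with independent entries (Edmonds, 1967). The symmetry of $\Omega$ does not spoil this.

**Lemma 2.** *A square submatrix of $\binom{L}{\Omega}$ is nonsingular if and only if its rows and columns have a perfect matching.*

*Proof.* Necessity is clear. Given a matching, multiply each $L$-row by a new indeterminate. The nonzero entries of these rows are then algebraically independent over $\mathbb Q(\Omega)$. Set the matched ones to 1 and the rest to 0. It remains to show that $\det\Omega_{Y,\mu(Y)}\neq0$ for an injection $\mu$ with $\mu(y)\in N(y)$.

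The arcs $y\to\mu(y)$ form disjoint cycles and paths. Put $\omega_{yy}=1$ on the cycles and $\omega_{y\mu(y)}=1$ on the paths, and set all other parameters to 0. Each cycle contributes an identity block. A path $y_1,\dots,y_{r+1}$ contributes a unitriangular block with rows $y_1,\dots,y_r$ and columns $y_2,\dots,y_{r+1}$. ∎

**Definition 2.** A set $Y\subseteq V$ is *matchable for $v$* if the rows
$$\{L_i:i\notin Pa(v)\}\cup\{\Omega_y:y\in Y\}$$
can be matched to distinct columns. In that case $S(v,Y)$ is the set of columns left free by at least one such matching. We also put
$$T(v,Y)=\{z\in P_v: z\perp\epsilon_y\text{ for all }y\in Y\}.$$

Following a matching from each $y\in Y$ traces a system of half-treks with no sided intersection from $Y$ into $Pa(v)$. The set $S(v,Y)$ is the underdetermined part in the sense of Dulmage and Mendelsohn (1958). The match-blocks of Kumor et al. (2019) serve a similar purpose.

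**Lemma 3.** *Let $Y$ be matchable for $v$, and write $S=S(v,Y)$ and $T=T(v,Y)$.*

*(i) $\dim T=|Pa(v)|-|Y|$ and $\operatorname{supp}T=S$.*

*(ii) For $w\notin Y$, we have $T\not\perp\epsilon_w$ if and only if $N(w)$ meets $S$. In that case $Y\cup\{w\}$ is matchable.*

*(iii) For $p\in Pa(v)$, we have $t[p]=0$ for all $t\in T$ if and only if $\{p\}\cup Ch(p)$ misses $S$.*

*Proof.* By (1), $T$ is the kernel of the rows in Definition 2, and these are independent by Lemma 2. Some kernel vector has $x_i\ne0$ exactly when deleting column $i$ preserves the rank. By Lemma 2 this means $i\in S$.

A further row with no neighbor in $S$ therefore vanishes on $T$. A further row with a neighbor in $S$ extends some matching. It is then independent of the given rows and does not vanish on $T$. ∎

### 3.2 Support Half-Trek Criterion

We maintain a matchable set $Y_v$ for each node, initially empty, and write $S_v=S(v,Y_v)$ and $T_v=T(v,Y_v)$.

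**Definition 3** (Support Half-Trek Criterion). A node $w$ is

(i) *allowed for $v$* if $(\{w\}\cup S_w)\cap N(v)=\emptyset$, and

(ii) *useful for $v$* if $w\notin Y_v$ and $N(w)\cap S_v\neq\emptyset$.

A *step* adds to $Y_v$ a node that is allowed and useful for $v$. An edge $p\to v$ satisfies the *support half-trek criterion* (s-HTC) if, after some sequence of steps, $(\{p\}\cup Ch(p))\cap S_v=\emptyset$.

By Lemma 3, steps preserve matchability and can only shrink $T_v$ and $S_v$. In particular, an allowed node stays allowed.

**Theorem 1.** *If $p\to v$ satisfies the s-HTC, then $\lambda_{pv}$ is rationally identifiable, by a formula with polynomially many arithmetic operations. If after some sequence of steps $a\notin S_w$ for all $w\in An(b)$, then $\tau_{ab}$ is rationally identifiable.*

*Proof.* Start with $H_v=FX_v+P_v$. Whenever $w$ is added to $Y_v$, replace $H_v$ by $H_v\cap H_w^\perp$. This uses only $\Sigma$, so every $H_v$ is defined over $K$. We claim that throughout
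$$\epsilon_v\in H_v\subseteq F\epsilon_v+T_v. \tag{3}$$
This holds initially. If $w$ is allowed for $v$, then (3) shows that $\operatorname{supp}H_w$ misses $N(v)$. Hence $H_w\perp\epsilon_v$, and $\epsilon_v$ survives the intersection. A surviving element $c\,\epsilon_v+t$ is orthogonal to $\epsilon_w\in H_w$, so $t\perp\epsilon_w$. This proves (3).

The affine space
$$A_v=\{h\in H_v:h[v]=1\}\subseteq\epsilon_v+T_v$$
is defined over $K$, so linear algebra finds a point $h_v\in A_v$ with coordinates in $K$. If $p\to v$ satisfies the criterion, Lemma 3(iii) gives $\lambda_{pv}=-h_v[p]$. There are at most $|D|$ intersections, since each step lowers some $\dim T_v$.

For total effects, choose the $h_w$ so that the matrix $L'$ of their $X$-coordinates is invertible. This is possible because $K$ is infinite and the determinant is nonzero at $(\epsilon_w)$. Column $w$ of $R=L^{-1}L'-I$ is supported on $S_w$, and $L^{-1}-L'^{-1}=RL'^{-1}$. Since $(L'^{-1})_{wb}=0$ for $w\notin An(b)$, we get $\tau_{ab}=(L'^{-1})_{ab}\in K$. ∎

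**Example 1.** Let $V=\{1,\dots,9\}$, with directed edges
$$1\to2,\quad1\to3,\quad1\to4,\quad2\to4,\quad3\to4,\quad4\to5,\quad8\to5,\quad9\to5,\quad6\to7.$$
The missing pairs are $\{4,6\}$, $\{5,8\}$, $\{5,9\}$, and the six pairs between $\{2,3,4\}$ and $\{5,7\}$. All other pairs are siblings.

Initially $S_6=\emptyset$ and $S_7=\{6\}$, so 6 and 7 are allowed for 4. Adding them gives
$$T_4=F(\omega_{36}\epsilon_2-\omega_{26}\epsilon_3),\qquad S_4=\{2,3\}.$$
No coefficient is known yet, but 4 is now allowed for 5. Adding 4, 8 and 9 to $Y_5$ gives $T_5=0$. Node 5 then gives $T_2=T_3=0$, and node 2 gives $T_7=0$. All six edges that do not point to 4 are identified.

### 3.3 s-HTC Algorithm

**Definition 4.** When no further step is possible, the *deadlock graph* $\Gamma$ on $V$ joins each missing pair in which neither node is allowed for the other.

> **Algorithm 1** S-HT-ID($G$)
>
> **Initialize:** $Y_v\leftarrow\emptyset$ and $S_v\leftarrow S(v,\emptyset)$ for all $v$
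>
> **while** some $w$ is allowed and useful for some $v$ **do** $Y_v\leftarrow Y_v\cup\{w\}$ and $S_v\leftarrow S(v,Y_v)$
>
> **return** $\Gamma$ and all edges $p\to v$ with $(\{p\}\cup Ch(p))\cap S_v=\emptyset$

**Lemma 4.** *At termination, let $\{u,v\}$ be a missing pair. If it is not an edge of $\Gamma$, then $T_u\perp\epsilon_v$ and $T_v\perp\epsilon_u$. If it is an edge, both relations fail.*

*Proof.* Suppose $u$ is allowed for $v$. Then $S_u$ misses $N(v)$, so $T_u\perp\epsilon_v$. Also $u$ is not useful for $v$, so $T_v\perp\epsilon_u$.

If the pair is an edge, then $u$ was never allowed for $v$, so $u\notin Y_v$. Moreover $S_v$ meets $N(u)$. Lemma 3(ii) gives $T_v\not\perp\epsilon_u$, and the other relation fails by symmetry. ∎

**Theorem 2.** *Algorithm 1 returns exactly the edges that satisfy the s-HTC, in time $O((n+|D|)(n+m))$. Its final spaces $T_v$ do not depend on the order of the steps.*

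*Proof.* Fix a completed run with final spaces $T^*_v$. We claim that $T_v^*\subseteq T_v$ throughout any other run. Indeed, if that run adds $w$ to $Y_v$, then by induction $w$ is also allowed for $v$ at the end of the fixed run. So $T_v^*\perp\epsilon_w$ by Lemma 4. By symmetry, all completed runs end with the same spaces.

For each $v$ keep one matching, initially matching $L_i$ to column $i$. An alternating search from the free columns finds $S_v$ in time $O(n+m)$. A step at $v$ needs one augmentation and one such search. It changes only which nodes are useful for $v$ and for which nodes $v$ is allowed. Both can be recomputed in time $O(n+m)$, and there are at most $|D|$ steps. ∎

From now on $T_v$ and $S_v$ denote the final values. The algorithm also proves non-identifiability.

**Theorem 3.** *Suppose the component of $v$ in $\Gamma$ is a tree, possibly a single node. Then $\lambda_{pv}$ is generically identifiable if and only if $p\to v$ satisfies the s-HTC. Otherwise it is infinite-valued.*

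*Proof.* One direction is Theorem 1. If the criterion fails, choose $t_v\in T_v$ with $t_v[p]\ne0$, and root the tree at $v$. For a node $u$ with predecessor $w$, Lemma 4 lets us choose $t_u\in T_u$ with $\langle\epsilon_w,t_u\rangle=-\langle t_w,\epsilon_u\rangle$. Put $t_u=0$ outside the tree.

Equation (2) holds on the edges of $\Gamma$ by construction. On every other missing pair both terms vanish by Lemma 4. Lemma 1 now gives a derivation that vanishes on $K$ but not on $\lambda_{pv}$. ∎

In Example 1 the graph $\Gamma$ has no edges. Hence the three coefficients of node 4 are infinite-valued, although that node served as an instrument.

## 4 Decomposition

We first show that Algorithm 1 absorbs recursive c-component decomposition. We then replace that decomposition by a finer one.

### 4.1 Recursive C-Component Decomposition

The *blocks* of a graph are the connected components formed by its bidirected edges together with its directed edges that lie on directed cycles. In an acyclic graph these are the c-components. The extension to cycles follows Drton (2018). A set is *ancestral* if it contains the parents of its members.

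**Definition 5.** A set $C$ is *reachable* if it is obtained from $V$ by repeatedly passing to an ancestral subset or a block of the current induced subgraph. The *sub-model* $G_C$ keeps the directed edges with head in $C$ and the bidirected edges inside $C$.

Up to isolated nodes, every sub-model visited by Chen's algorithm has this form.

**Definition 6.** Let $\mathcal U=(U_v)$ be a family of subspaces $U_v\subseteq P_v$. A set $W$ is *closed* if $\operatorname{supp}U_w\subseteq W$ for all $w\in W$. The family is *stable* if $U_v\perp\epsilon_w$ whenever $w$ lies in a closed set disjoint from $N(v)$.

The family $(T_v)$ is stable by Lemma 4, because such a node $w$ is allowed for $v$.

**Lemma 5.** *Let $\mathcal U$ be stable and $C$ reachable. Then $C$ is closed. Moreover, keeping the same $\epsilon$-coordinates for $v\in C$ and taking the zero space for $v\notin C$ gives a stable family for $G_C$, with scalars in $F$.*

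*Proof.* The set $V$ is closed. Suppose $C$ is closed, and take ancestors and blocks in the induced subgraph $G[C]$. Let $v\in C$, and let $x$ be the $\epsilon$-coordinate vector of an element of $U_v$.

A node of $J=C\setminus An(v)$ is not a parent of $v$ and has no child in $An(v)$. Thus $0=(Lx)_J=L_{JJ}x_J$, so $x_J=0$. It follows that ancestral subsets of $C$ are closed.

Next we show, by induction on $|An(v)|$, that $\operatorname{supp}U_v$ lies in the block of $v$. Let $W$ consist of the ancestors of $v$ outside its block. Each $w\in W$ has fewer ancestors than $v$. So $U_w$ is supported on ancestors of $w$ in the block of $w$, and these lie in $W$. Hence $W$ is closed, and it misses $N(v)$. Stability gives $0=(\Omega x)_W=\Omega_{WW}x_W$, so $x_W=0$. Blocks of $G[C]$ are therefore closed, which proves the first claim.

For the second claim, let $x$ be supported on $C$. Passing to $G_C$ leaves $Lx$ and $(\Omega x)_C$ unchanged and makes the other entries of $\Omega x$ zero. Suppose $W$ is closed for the new family and, in $G_C$, misses $v\in C$ and its siblings. Then $W\cap C$ is closed for $\mathcal U$ and misses $N(v)$. The required orthogonality follows from the stability of $\mathcal U$. ∎

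To treat the earlier methods together, we isolate the form of argument they share.

**Definition 7.** An *instrumental derivation* maintains a field $\Phi\subseteq\mathbb Q(\Lambda)$ of known quantities, initially $\mathbb Q$. An inference chooses

(i) a residual $r=\sum_i c_iX_i$ with $c_i\in\mathbb Q(\Lambda)$,

(ii) instruments $z_j$ with $X$-coordinates in $\Phi$ and $\langle z_j,r\rangle=0$, and

(iii) any affine equations over $\Phi$ that the vector $c$ satisfies.

If the linear equations (ii) and (iii) determine $c_p$, it is adjoined to $\Phi$. Each inference may be made in any sub-model $G_C$ with $C$ reachable, using the known quantities that involve only coefficients of $G_C$.

The half-trek criterion, the g-HTC, auxiliary instrumental sets and instrumental cutsets take $r=\epsilon_v$. Their instruments are variables with known parent terms subtracted. ACID also uses residuals and instruments of the form $X_y-\sum_c\delta_cX_c$, where the $\delta_c$ are partial effects through a cutset. All of these fit Definition 7, as does Chen's recursive algorithm.

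**Theorem 4.** *Every coefficient obtained by an instrumental derivation is returned by Algorithm 1. Every total effect so obtained satisfies the condition of Theorem 1.*

*Proof.* Fix any stable family $\mathcal U$. For $w\in V$ and $t\in U_w$, let $\partial_{w,t}:\mathbb Q(\Lambda)\to F$ be the derivation that sends $\epsilon_w$ to $t$ and all other errors to 0. Call a quantity *flat* if every $\partial_{w,t}$ vanishes on it. Flat quantities form a field. We prove by induction that every element of $\Phi$ is flat.

Consider an inference in $G$ and an instrument $z=\sum_i x_i\epsilon_i$. Its $X$-coordinates are flat, so for $\partial=\partial_{w,t}$,
$$0=\partial z=\sum_i(\partial x_i)\epsilon_i+x_wt.$$
If $w\in\operatorname{supp}z$, this gives $\operatorname{supp}t\subseteq\operatorname{supp}z$. Thus $\operatorname{supp}z$ is closed.

Write $r=\sum_i y_i\epsilon_i$. In the identity $\sum_{i,j}x_iy_j\omega_{ij}=0$, neither $x$ nor $y$ involves $\Omega$. The diagonal terms show that the two supports are disjoint. The remaining terms then show that no bidirected edge joins them. Now
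$$\partial r=\sum_i(\partial y_i)\epsilon_i+y_wt.$$
The sum is supported on $\operatorname{supp}r$, so it is orthogonal to $z$. If $y_w\neq0$, the closed set $\operatorname{supp}z$ misses $N(w)$, and stability gives $t\perp z$. Hence $\langle z,\partial r\rangle=0$.

The equations in (iii) have flat coefficients. So $\partial c$ solves the homogeneous version of the whole system. As the system determines $c_p$, we get $\partial c_p=0$.

For an inference in $G_C$, apply this argument to the family of Lemma 5. For $w\in C$ that family defines the same derivations on the coefficients of $G_C$. For $w\notin C$ the original derivations vanish on those coefficients. The two notions of flatness therefore agree, and the induction is complete.

Finally, take $\mathcal U=(T_v)$. By Lemma 3(iii), a flat coefficient is returned. For $t=\sum_i x_i\epsilon_i$ we have $\partial_{w,t}\tau_{ab}=-x_a\tau_{wb}$. So if $\tau_{ab}$ is flat, then $a\notin S_w$ for all $w\in An(b)$. ∎

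The inclusion is strict.

**Theorem 5.** *In Example 1, no instrumental derivation obtains any coefficient. Neither does the determinantal criterion of Weihs et al. (2018, Theorem 3.8), in the graph or in any of its sub-models.*

*Proof.* Put $U_4=T(4,\{6,7\})$, $U_5=T(5,\{8,9\})$, and $U_v=P_v$ otherwise. A closed set that meets $\{2,3,4,5\}$ contains node 1, which lies in every $N(v)$. Stability therefore concerns only closed subsets of $\{6,7,8,9\}$, and such a set contains 6 if it contains 7. The only nontrivial requirements are $U_4\perp\epsilon_6,\epsilon_7$ and $U_5\perp\epsilon_8,\epsilon_9$, and these hold. By Lemma 3(iii), no coefficient is flat. The proof of Theorem 4 gives the first claim.

The determinantal criterion uses a network with vertices $i$ and $i'$ for $i\in V$. Its arcs are $i\to j$ for $j\in Pa(i)$, $i\to j'$ for $j\in N(i)$, and $i'\to j'$ for $j\in Ch(i)$. With the parameters as weights, $\Sigma_{ij}$ is the total weight of the paths from $i$ to $j'$. To obtain a first edge $p\to h$, the criterion needs sets $I,J$ with $|I|=|J|+1$ such that:

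- $J$ contains neither $p$, nor $h$, nor a descendant of $h$;
- there are $|I|$ disjoint paths from $I$ to $J'\cup\{p'\}$, so that $\Sigma_{I,J\cup\{p\}}$ is invertible;
- after the arc $p'\to h'$ is deleted, there are fewer than $|I|$ disjoint paths from $I$ to $J'\cup\{h'\}$.

Suppose such sets exist. By Menger's theorem, a set $Z$ of at most $|J|$ vertices separates $I$ from $J'\cup\{h'\}$ after the deletion. The $|J|$ disjoint paths to $J'$ avoid $h'$, so $Z$ consists of exactly one vertex from each.

Choose a nonzero $z=\sum_{i\in I}\alpha_iX_i$ orthogonal to $X_j$ for all $j\in J$. Then $z\not\perp X_p$. Splitting paths at their first vertex in $Z$ factors $\Sigma_{I,J}=M_1M_2$, where $M_2$ is square and hence invertible. So $\alpha^\top M_1=0$. That is, the contributions to $z$ of all paths that meet $Z$ cancel.

Let $W$ be the set of unprimed vertices that can be reached from $I$ avoiding $Z$. Let $E$ be the set of $j\ne h$ such that $j'$ reaches $J'\cup\{h'\}$ avoiding $Z$ and the deleted arc. Separation and the cancellation give the following.

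(a) $\operatorname{supp}z\subseteq W$, and all pairs between $W$ and $E\cup\{h\}$ are missing.

(b) $z\perp X_q$ for all $q\in E\cup Pa(E)\cup(Pa(h)\setminus\{p\})$.

(c) $|E|\ge|Pa(W)\setminus W|$. Indeed, each node of $Pa(W)\setminus W$ is an unprimed vertex of $Z$, and its path ends at some $j'$ with $j\in E$.

If $W$ were ancestral, it would be closed, and stability would give $z\perp U_h$. Since some $t\in U_h$ has $t[p]\neq0$, (b) would force $z\perp X_p$. Hence $W$ is not ancestral, and $E\neq\emptyset$ by (c).

Note also that no nonzero vector supported on $\{2,3,4\}$ is orthogonal to three of $X_4,X_6,X_8,X_9$. This follows by setting $\Lambda=0$ and applying Lemma 2. We can now exclude each head.

- If $h=4$, the coefficient is not identifiable, by Theorem 3.
- If $h\in\{2,3\}$, then $W\subseteq\{5,7\}$, and by (b) the set $E$ contains no child of 1. So $W=\{5\}$ and $E\subseteq\{8,9\}$, contradicting (c).
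- If $h=7$, then $W\subseteq\{2,3,4\}$, and $6\notin E$ by (b). So $E=\{5\}$ and $z\perp X_4,X_8,X_9$, which is impossible.
- If $h=5$, then (a) and $E\ne\emptyset$ force $W\subseteq\{2,3,4\}$ and $E\subseteq\{6,7\}$. So $z$ is orthogonal to $X_6$ and to two of $X_4,X_8,X_9$, which is impossible.

Lastly, a nonempty ancestral set either contains 1 or lies in $\{6,7,8,9\}$, and in both cases it is a single block. All reachable sets are thus ancestral. An application of the criterion in an ancestral subgraph is also an application in $G$. ∎

### 4.2 Deadlock Decomposition

In the rest of the paper $G$ is acyclic. By Lemma 5, $S_v$ lies in the c-component of $v$, so every component of $\Gamma$ lies within a c-component. The refinement can be large: Example 1 has one c-component and nine deadlock components.

We extend the construction in the proof of Theorem 1 by one pass. For every $w$ and $v$ with $w$ allowed for $v$, replace $H_v$ by $H_v\cap H_w^\perp$. Property (3) persists. Now $H_u\perp H_v$ for every missing pair that is not an edge of $\Gamma$. To each component $\Delta$ of $\Gamma$ we attach the system
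$$a_v\in A_v\quad(v\in\Delta),\qquad\langle a_u,a_v\rangle=0\quad(\{u,v\}\text{ an edge of }\Delta). \tag{4}$$

**Theorem 6.** *For generic $\theta$, the fiber is in bijection with the product of the real solution sets of the systems (4), through $a_v=X_v-\sum_p\lambda'_{pv}X_p$. Moreover, a polynomial over $K$ that vanishes at $\epsilon_\Delta=(\epsilon_v)_{v\in\Delta}$ vanishes at every solution of (4) over the algebraic closure $\bar F$.*

*Proof.* Choose a solution for each component, and let $L'$ be the matrix of $X$-coordinates of the $a_v$. It is invertible by acyclicity. The matrix $\Omega'=L'^\top\Sigma L'$ vanishes on all missing pairs, and in the real case it is positive definite. We obtain parameters $\theta'$ with $\Sigma(\theta')=\Sigma$.

After clearing denominators, a relation over $K$ satisfied by $\epsilon_\Delta$ becomes a polynomial identity $Q(\Sigma(\theta),\epsilon_\Delta(\theta))=0$ in $\theta$. It therefore holds at every $\theta'$ with the same covariance matrix. Completing a solution of (4) by the true errors outside $\Delta$ proves the second claim.

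Applied to the linear equations of $A_v$, which keep their rank at generic $\theta$, the same observation shows that every point of the fiber solves (4). ∎

For tree-shaped models, van der Zander et al. (2022) and Gupta and Bläser (2024) solve such systems by transporting a single unknown along missing edges. We use their idea, after showing that few cycles force few unknowns, however many parents the nodes have.

We need one result on polynomial systems (Giusti et al., 2001, Theorem 1). Let $q_1,\dots,q_\nu$ and $g$ be polynomials in $\nu$ variables over a field of characteristic zero. Suppose they have degree at most $d$ and are computed by a straight-line program of length $l$, and that the $q_i$ form a reduced regular sequence on $\{g\ne0\}$. Then one can compute a squarefree univariate polynomial and a polynomial parametrization of $\{q_1=\dots=q_\nu=0,\ g\neq0\}$ by its roots. The number of field operations is polynomial in $\nu$, $l$, $d$ and the Bézout number $\prod_i\deg q_i$. The computation is correct when its auxiliary choices avoid a proper algebraic set.

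**Theorem 7.** *Let $p\to\rho$ be an edge, and let $\Delta$ be the component of $\rho$ in $\Gamma$. Put*
$$k=|\mathrm{edges}(\Delta)|-|\Delta|+1,\qquad e=\sum_{v\in\Delta}\max(\dim T_v-1,\,0).$$
*A bounded-error randomized algorithm decides in time $2^{O(\min(k,e))}\mathrm{poly}(n)$ whether $\lambda_{p\rho}$ is rationally identifiable, infinite-valued, or neither. If $k\le1$ or $e=0$, then $\lambda_{p\rho}$ is generically identifiable if and only if it is rationally identifiable.*

*Proof.* Write $f=\lambda_{p\rho}$. We first count operations and zero tests in $F$.

*Step 1: fix the free parameters.* Solving (2) decides whether $f$ is infinite-valued. Suppose it is not. By the Jacobian criterion, the same linear algebra selects, among the coefficients with head in $\Delta$, a transcendence basis $\beta$ of $K(\epsilon_\Delta)$ over $K$. Put $K'=K(\beta)$. The element $f$ is algebraic over $K$, and $K'$ is purely transcendental over $K$. Hence $f\in K$ if and only if $f\in K'$.

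In (4), fix the coordinates corresponding to $\beta$ at their true values. Each $A_v$ becomes an affine space $\epsilon_v+U_v$ defined over $K'$, with $U_v\subseteq T_v$. The new system has two properties.

(i) Its solutions over $\bar F$ are exactly the $K'$-conjugates of $\epsilon_\Delta$.

(ii) Its linearization at $\epsilon_\Delta$ has only the zero solution in $\bigoplus_v U_v$.

For (i), conjugates are solutions because the system is defined over $K'$. Conversely, take a polynomial over $K'$ that vanishes at $\epsilon_\Delta$. Clear denominators and replace $\beta$ by the corresponding variables. Theorem 6 then shows that the polynomial vanishes at every solution. Since $\epsilon_\Delta$ is algebraic over $K'$, every solution is a conjugate.

For (ii), extend a solution of the linearization by zero. By Lemma 4 it solves (2). The resulting derivation vanishes on $K'$, and hence on $\epsilon_\Delta$.

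*Step 2: remove one-sided edges.* While some edge $\{u,v\}$ has $U_u\perp\epsilon_v$, replace $A_v$ by $A_v\cap A_u^\perp$ and delete the edge. Since $A_u\perp\epsilon_v$, the true point survives. The new system is defined over $K'$, and the deleted equation holds identically on it. So (i) and (ii) persist.

Restrict to the remaining component $\Delta'$ of $\rho$, which inherits both properties. If it is a single node, then $U_\rho=0$ by (ii), and $f\in K'$. Otherwise $d_v=\dim U_v\geq1$ for all $v\in\Delta'$. By (ii), there are at least as many equations as unknowns:
$$\sum_{v\in\Delta'}d_v\le|\mathrm{edges}(\Delta')|\le|\Delta'|-1+k.$$
Together with $U_v\subseteq T_v$, this gives $\sum_{v\in\Delta'}(d_v-1)\le\min(k-1,e)$.

*Step 3: eliminate the one-dimensional nodes.* Call the nodes with $d_v\ge2$ *roots*. If there are none, choose any one node as the root. The spaces $A_v$ of the roots have affine parametrizations $h_v(s)$ over $K'$ in a total of
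$$\nu\le\max\{1,\,2\min(k-1,e)\}$$
variables $s$. Let $s_0$ be the true value, and put $\ell_v=1$ for each root.

Take a spanning forest of $\Delta'$ with one root in each tree. For a non-root $v$ with predecessor $u$, write $A_v=b_v+Ft_v$ with $b_v$ and $t_v$ defined over $K'$, and set
$$\ell_v=\langle h_u,t_v\rangle,\qquad h_v=\ell_v\,b_v-\langle h_u,b_v\rangle\,t_v.$$
These are affine in $s$. Where $\ell_v\neq0$, the vector $h_v/\ell_v$ is the unique point of $A_v$ orthogonal to $h_u$. After Step 2 we have $\epsilon_u\not\perp t_v$. Induction along the forest therefore gives $\ell_v(s_0)\neq0$ and $h_v(s_0)=\ell_v(s_0)\epsilon_v$.

Each edge outside the forest gives a polynomial $\langle h_u,h_v\rangle$ of degree at most two. Let $\mathcal Z$ be the set of their common zeros at which no $\ell_v$ vanishes. It is defined over $K'$, contains $s_0$, and embeds in the solution set of the system. By (i), it is exactly the set of conjugates of $s_0$.

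*Step 4: solve the small system.* By (ii), these polynomials have Jacobian rank $\nu$ at $s_0$. Choose $\nu$ of them whose Jacobian determinant $g_0$ is nonzero at $s_0$, and hence on all of $\mathcal Z$. Put $g=g_0\prod_v\ell_v$. The chosen polynomials form a reduced regular sequence on $\{g\ne0\}$, with Bézout number at most $2^\nu$.

Apply the result of Giusti et al., taking new indeterminates for its auxiliary choices. Greatest common divisors with the remaining equations give a squarefree polynomial whose roots parametrize $\mathcal Z$. We have $f\in K'$ exactly when all conjugates of $f$ equal $f$, that is, when $h_\rho[p]+f\ell_\rho$ vanishes on $\mathcal Z$. One polynomial division decides this.

The procedure takes $2^{O(\nu)}\mathrm{poly}(n)$ operations. Store each field element as a pair of division-free circuits for its numerator and denominator. Each zero test then takes randomized time polynomial in the circuit size (Ibarra and Moran, 1983), and repetition bounds the total error.

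Finally, suppose that $k\le1$ or $e=0$, and that $f$ is algebraic over $K$ but not in $K$. Then $\nu=1$, so $\mathcal Z$ consists of the two roots of a quadratic over $F$. One root is $s_0\in F$, so the other lies in $F$ too. The corresponding conjugate solution is real at generic real $\theta$. Completed by the true errors outside $\Delta'$, it gives a point of the fiber with a different value of $f$. Thus $f$ is not generically identifiable. ∎

Tree-shaped models have $e=0$, so Theorem 7 extends the polynomial-time decidability result of Gupta and Bläser (2024). For that special class, the algorithm of van der Zander (2026) has the advantage of being deterministic.

### 4.3 Non-Parametric and Global Identification

Starting from $V$, alternately keep the ancestors of $v$ and the c-component of $v$ until nothing changes. The resulting set is called $MACS(v)$. Chen (2015, Theorem 4) uses the fact that non-parametric identifiability of the direct effects on $v$ forces $MACS(v)=\{v\}$. Lemma 5 and acyclicity give
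$$S_v\subseteq MACS(v)\setminus\{v\},$$
so Algorithm 1 has the same guarantee.

This inclusion also places the class of Tian (2009) within Theorem 3. In that class, the later siblings of each node in a topological order are pairwise siblings. Let $u<v$ be a missing pair, and suppose $S_u$ meets $N(v)$. Then some bidirected path joins $u$ to $v$ through nodes earlier than $u$. A shortest such path could be shortened at its earliest node, a contradiction. So $\Gamma$ has no edges.

We now determine exactly which coefficients are identified at all parameter values. The construction adapts that of Drton et al. (2011), who treated the model as a whole.

**Theorem 8.** *The coefficient $\lambda_{pv}$ is globally identifiable if and only if $\{p\}\cup Ch(p)$ misses $MACS(v)\setminus\{v\}$.*

*Proof.* Write $C=MACS(v)$. Take two real parameter values with the same $\Sigma$, with errors $\epsilon$ and $\epsilon'$, and let $U_w=\mathbb R(\epsilon'_w-\epsilon_w)$. If $W$ is closed, the independent vectors $(\epsilon'_w)_{w\in W}$ span the same space as $(\epsilon_w)_{w\in W}$. If $W$ also misses $N(u)$, then both $\epsilon_u$ and $\epsilon'_u$ are orthogonal to that space. Thus the family is stable.

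The proof that reachable sets are closed needs only that $L_{JJ}$ and $\Omega_{WW}$ are invertible, which holds at every parameter value. Hence $\epsilon'_v-\epsilon_v$ is supported on $C\setminus\{v\}$. Sufficiency follows from (1).

Conversely, suppose the condition fails. For each $i\in C\setminus\{v\}$, give weight 1 to one edge from $i$ into $C$, choosing $i\to v$ when it exists. If $p\notin C$, also give weight 1 to one edge from $p$ into $C\setminus\{v\}$. Set all other coefficients to 0. By (1), the vector $t=\sum_{i\in C\setminus\{v\}}\epsilon_i$ lies in $P_v$ and has $t[p]=\pm1$.

On $C$, let $\Omega$ be the Laplacian of the bidirected graph with 1 added at position $(v,v)$. Let it be the identity elsewhere. This matrix is positive definite because $C$ is connected by bidirected edges. The rows of a Laplacian sum to zero, so $t\perp\epsilon_u$ for all $u\notin N(v)$. Replacing $\epsilon_v$ by $\epsilon_v+t$ gives a second point of the fiber with a different $\lambda_{pv}$. ∎

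## 5 Conclusion

Tracking the supports of partially identified errors replaces the search over edge subsets and sub-models by a quadratic-time computation that identifies strictly more. Any identifiable coefficient it misses has its head in a deadlock component with a cycle. In acyclic models, rational identifiability can be decided at a cost that is exponential only in the number of independent cycles. We leave open whether the same bound holds for generic identifiability over the reals.
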